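# Separable Fair Recommendation: Exposure Control and Round Robin from Parallel Top-K Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Item fairness ties together the lists shown to all users. Scalable methods such as fiADMM restore parallelism through a surrogate regulariser, and give up guarantees on the resulting lists. We obtain such guarantees from a small number of rounds of top-$K$ retrieval, in which users are processed independently. Our algorithms are randomised, and assume $B$-bit integer scores and exact retrieval.

First, consider $n$ users, $m$ items, and feasible exposure floors and caps whose non-zero values are at least $\varepsilon^{-2}$ times a logarithmic factor. In $\mathrm{poly}(B,\log nm,1/\varepsilon)$ rounds we find item prices and lists such that every list is an exact top-$K$ ranking of the priced scores. Every bound is met within a factor $e^{\varepsilon}$, and utility is at least the constrained optimum.

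Second, $K\cdot\mathrm{poly}(B,\log nm)$ rounds reproduce the guarantee of round robin under an exact exposure quota: no user envies another list once its first item and the items they share are removed. For $n$ agents with additive valuations over $m\ge n$ goods, this gives an allocation that is envy-free up to one good in $\tilde O(nm)$ work and $\tilde O(m/n)$ depth. The previous work bound at this depth was $\tilde O(m^{5.5})$.

**Keywords:** recommender systems; fairness; envy-freeness; parallel algorithms

## 1 Introduction

A large recommender system is feasible because its users can be handled independently. This holds for training by implicit alternating least squares [14], and it holds for serving, where each user makes one top-$K$ query. Exposure constraints break this independence, since showing an item to one user changes what should be shown to the others.

Togashi and Abe [22] identified this loss of *separability* as the central obstacle to item fairness at scale. They pointed out that post-processing methods work on a dense score matrix, and that the round robin of FairRec [18] serves users one after another. Their method fiADMM, developed further in [23], penalises average predicted scores instead. It is parallel, but it guarantees neither the exposure of an item nor any bound on envy. They present this as an exchange of guarantees for feasibility.

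This study asks how much sequential coordination such guarantees really need. We prove that it is only polylogarithmic in the numbers of users and items. For $B$-bit scores and exact retrieval, we give three randomised results.

- **Exposure control (Theorem 1).** Feasible floors and caps that are not too small can be met within a factor $e^\varepsilon$ for every item, with no loss of utility against the constrained optimum. The lists are exact top-$K$ rankings after one price per item is subtracted. For matrix factorisation (MF), they are thus the rankings of a model with one extra dimension, with ties broken by the algorithm.
- **Parallel round robin (Theorem 5).** The $nK$ sequential picks of round robin can be replaced by $K\cdot\mathrm{poly}(B,\log nm)$ rounds. The quota and the envy guarantee both hold exactly.
- **Near-linear work for fair division (Corollary 6).** Envy-freeness up to one good (EF1) is attainable in $\tilde O(m/n)$ depth with work near-linear in the input size. Gowda et al. [13] reach this depth with $\tilde O(m^{5.5})$ work.

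The main step is a stability bound for prices. If exposures may drift by a small factor, then doubling the accuracy of the rankings requires each price to move by only a polylogarithmic multiple of that accuracy. The drift accumulates additively, while the ranking error falls geometrically.

## 2 Preliminary

### 2.1 Lists, Exposure, and Retrieval

Let $\mathcal U$ be a set of $n$ users and $\mathcal V$ a set of $m$ items. User $i$ has integer scores $r_{ij}\in[0,2^B)$, where $B\ge1$, and a set $\mathcal V_i$ of at least $K$ allowed items. A *list* $\sigma_i$ is a sequence of $K$ distinct allowed items. A *policy* gives each user a distribution over lists.

For position weights $1\ge w_1\ge\dots\ge w_K\ge w_{K+1}=0$, the *exposure* of item $j$ and the *utility* are
$$
o_j=\sum_{i,k}w_k\Pr[\sigma_i(k)=j],\qquad \sum_{i,k}w_k\,\mathbb E\,r_{i,\sigma_i(k)} .
$$
We write $o(X)=\sum_{j\in X}o_j$. Exposure is a non-negative combination of top-$k$ events:
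$$
o_j=\sum_{i,k}(w_k-w_{k+1})\Pr[j\text{ is in the top }k\text{ of }\sigma_i].\tag{1}
$$

In a *retrieval pass*, each item has a real offset, the catalogue is partitioned into shards, and each user is sent to one shard. She obtains the $K$ allowed items of that shard with the largest score minus offset, or all of them if there are fewer, together with their scores. For MF in dimension $d$, this is maximum inner product search in dimension $d+1$. Any exact index can be used, and the score matrix need not be stored.

A *round* is a batch of passes that do not depend on each other's results. It is followed by bookkeeping of polylogarithmic depth and near-linear work in $nK+m$ per pass. We count real arithmetic, logarithms, and random draws at unit cost.

### 2.2 Sequential Bottlenecks in Fair Ranking

Separable first-order methods are available for fair ranking and transport [2, 9, 15], and item prices have been used inside distributed retrieval [24]. Parallel packing and covering solvers meet all constraints within a factor $1\pm\varepsilon$ [25]. The guarantees in [2, 9, 15, 25] concern an aggregate objective, and their iteration bounds are polynomial in the inverse accuracy. Resolving unit score differences in this way gives bounds exponential in $B$.

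Exact scaling algorithms [4, 11] depend linearly on $B$, but their round bounds are polynomial in the instance size. Algebraic matching [16] has polylogarithmic depth, but needs work well above the size of the score matrix.

Simulating round robin in a fixed order is CC-hard [12], which is evidence that it cannot be parallelised. Each cycle of picks can instead be replaced by a matching [7, 13]. In this way Gowda et al. [13, Theorem 1.4] obtain EF1 in depth $O((m/n)\log^3m)$ and work $O(m^{5.5}\log^3m)$. We keep that outline and remove the need for an exact matching algorithm.

Our method draws on several known ideas:

- Proximal steps [20] and temperature scaling [21]. The stability bound for prices in [21] grows polynomially with the number of points.
- Contraction of damped scaling iterations [5, 8].
- Growth of level sets under spare capacity [1, 3].
- Sampling through perturbed or hashed maximisation [10, 17].

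To our knowledge, the round bounds obtained from them here are new.

## 3 Proposed Method

### 3.1 Problem Setting

Each item has a floor $a_j\ge0$ and a cap $c_j\ge a_j$, with $c_j>0$. These bounds are *feasible* if some policy satisfies $a_j\le o_j\le c_j$ for all $j$. Fix $\varepsilon\in(0,1]$ and any $N\ge\max\{nm,B,1/\varepsilon,3\}$, and put
$$
L=\ln N,\qquad S=B+\lceil\log_2N\rceil+1 .
$$

We seek prices $p\in\mathbb R^m$, and measure two errors separately.

A list of user $i$ is *$\Delta$-sorted for $p$* if
$$
r_{ij}-p_j\ge r_{il}-p_l-\Delta
$$
whenever $j$ is listed and $l$ is an allowed item that is listed later or not at all. A policy is $\Delta$-sorted if all lists in its support are.

A vector $o$ is *$\beta$-balanced for $p$* if, for every $j$,
$$
\begin{gathered}
e^{-\beta}a_j\le o_j\le e^{\beta}c_j,\\
p_j>0\ \Rightarrow\ o_j\ge e^{-\beta}c_j,\qquad
p_j<0\ \Rightarrow\ a_j>0\text{ and }o_j\le e^{\beta}a_j .
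\end{gathered}
$$

When $\Delta=\beta=0$, these are optimality conditions for the constrained problem. Our algorithm drives $\Delta$ to zero while keeping $\beta$ small.

### 3.2 Algorithm

The parameters are as follows, where $C_0$ is a large absolute constant:
$$
\gamma=\frac{\varepsilon}{24S},\quad \kappa=\frac\gamma8,\quad H=\lceil C_0L\rceil,\quad \rho=\frac{\gamma^2}{32HL},\quad \zeta=\frac{\rho\gamma}{16},
$$
$$
T=\Big\lceil\frac{C_0L}{\rho}\Big\rceil,\qquad R=\Big\lceil\frac{C_0L}{\kappa\zeta^2}\Big\rceil .
$$

#### 3.2.1 Smoothing by Sharding

At temperature $\tau$, user $i$ ranks her allowed items by $r_{ij}-p_j+\tau\xi_{ij}$, where her noises $\xi_{ij}$ are independent $\mathrm{Exp}(1)$ variables. Let $o^\tau(p)$ be the exposure of this policy.

Drawing separate noise for every pair would cost $nm$ operations. We therefore make a *draw* as follows. Every user and every item receives an independent uniform bit string. Every item also receives an independent $F_j$ with density $2e^{-x}$ on $[0,\ln2)$. Let $G_{ij}$ be the length of the common prefix of the strings of $i$ and $j$, and set
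$$
\xi_{ij}=G_{ij}\ln2+F_j .
$$
Since $\Pr[G_{ij}=g]=2^{-g-1}$, the variable $\xi_{ij}$ is $\mathrm{Exp}(1)$. Given the string of user $i$, her noises are independent. Different users are correlated, which Lemma 2 controls.

Suppose that all $G_{ij}<H$. Then $H$ passes compute all lists. For $g=0,\dots,H-1$, shard users and items by their first $g$ bits, and use offsets $p_j-\tau F_j$. If $G_{ij}=g$ and pass $g$ does not return the allowed item $j$, then $K$ items with $G_{il}\ge g$ beat $j$ in perturbed score. Each user can therefore select her list from the items returned to her.

#### 3.2.2 Update of $p$

Define $f_j(p)=\ln(o_j^\tau(p)+\kappa)$. Its estimate $\hat f_j(p)$ replaces $o_j^\tau(p)$ by the average exposure in $R$ independent draws.

Given an anchor $\bar p$, a step size $\eta$, and a proximal weight $\Lambda$, all items are updated in parallel:
$$
\begin{aligned}
\hat y_j&=\hat f_j(p)-(p_j-\bar p_j)/\Lambda,\\
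p_j&\leftarrow\operatorname{median}\{\,p_j+\eta(\hat y_j-\ln c_j),\ 0,\ p_j+\eta(\hat y_j-\ln a_j)\,\}.
\end{aligned}\tag{2}
$$
The third entry is $+\infty$ when $a_j=0$.

#### 3.2.3 Rounding of $p$

The final accuracy is $\Delta=2^{B-S}\le1/(2m)$. We choose $\theta\in\{0,\frac1{2m},\dots,\frac{2m-1}{2m}\}$ such that every $p_j+\theta$ has fractional part below $1-\Delta$. Each item excludes at most one of the $2m$ candidates, so such a $\theta$ exists.

**Algorithm 1: Annealed pricing**

1. Widen the bounds: $a_j\leftarrow e^{-\varepsilon/2}a_j$ and $c_j\leftarrow e^{\varepsilon/2}c_j$. Set $p\leftarrow0$ and $\Delta\leftarrow2^B$.
2. Repeat for $S$ phases:
   - Set $\bar p\leftarrow p$, $\tau\leftarrow\Delta/(2H)$, $\eta\leftarrow\tau/2$, and $\Lambda\leftarrow8L\Delta/\gamma^2$. Thus $\eta/\Lambda=\rho$.
   - Apply update (2) $T$ times, with fresh draws each time.
   - Set $\Delta\leftarrow\Delta/2$.
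3. Make $R$ draws at the final $p$ and $\tau$. Each user independently picks one draw uniformly and keeps her list from it.
4. Return these lists and the prices $\lfloor p_j+\theta\rfloor$.

### 3.3 Complexity Analysis

Each update is one round, so there are $ST+1=O(S^3L^3/\varepsilon^2)$ rounds. A round contains $RH=O(L^6S^7/\varepsilon^7)$ passes. The remaining work consists of sorting, summing exposures, and updating each price.

The total cost is therefore $\mathrm{poly}(B,L,1/\varepsilon)$ times the cost of one pass and its bookkeeping. The cost of a pass includes building its indices. We have not optimised the exponents.

### 3.4 Convergence Analysis

**Theorem 1.** *There is an absolute constant $C\ge2$ with the following property. Suppose that the bounds are feasible and every non-zero bound is at least $CL/\varepsilon^2$. With probability at least $1-N^{-3}$, one can compute integer prices $p$ and one list per user, with exposures $o$, such that:*

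1. *every list is an exact top-$K$ ranking of the allowed items by $r_{ij}-p_j$;*
2. *$e^{-\varepsilon}a_j\le o_j\le e^{\varepsilon}c_j$ for every item;*
3. *$p_j>0$ only if $o_j\ge c_j$, and $p_j<0$ only if $0<o_j\le a_j$;*
4. *the utility is at least that of every policy satisfying the bounds.*

*The computation takes $O(S^3L^3/\varepsilon^2)$ rounds, each of $\mathrm{poly}(S,1/\varepsilon)$ passes.*

**Proof of Theorem 1.** Exposures never exceed $n$. We may therefore truncate the caps at $2n+CL/\varepsilon^2$, since the claims for the truncated caps imply those for the original ones. We then run Algorithm 1. Until the last part of the proof, $a_j$ and $c_j$ denote the widened bounds. Each non-zero bound is at least $1$ and has logarithm $O(L)$.

We use three lemmas. Call the items' strings and the variables $F_j$ the *item randomness* of a draw.

**Lemma 2.** *Fix $p$, $\tau$, and $j$. Let $\bar\Phi_j$ be the average, over $R$ draws, of the expected exposure of $j$ given the item randomness. For $\delta\in(0,1]$,*
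$$
\Pr\big[|\bar\Phi_j-o_j^\tau(p)|>\delta\,o_j^\tau(p)\big]\le2e^{-R\delta^2/240}.
$$

**Lemma 3.** *Suppose that $|\hat f_j-f_j|\le\zeta$ throughout a phase, and that $\bar p_j\ge0$ whenever $a_j=0$. Let $p$ be the output of the phase, and let $z=(p-\bar p)/\Lambda$. Then the vector with entries $(o_j^\tau(p)+\kappa)e^{-z_j}$ is $\gamma$-balanced for $p$.*

**Lemma 4.** *Let two policies, with exposures $o$ and $\bar o$, be $\Delta$-sorted for $p$ and $\bar p$ respectively. For every real $t$,*
$$
o(\{j:p_j-\bar p_j>t+2\Delta\})\le\bar o(\{j:p_j-\bar p_j>t\}).
$$

**Accuracy of the estimates.** Let $X$ be a sum of independent $[0,1]$ variables with mean $\mu$. Bernstein's inequality [6] gives, for $\delta\in(0,1]$ and $t>0$,
$$
\Pr[|X-\mu|>\delta\mu+t/\delta]\le2e^{-t}.\tag{3}
$$
Given the item randomness, the lists of all users in all draws are independent. By Lemma 2 and (3), the average exposure in $R$ draws is within $3\delta o_j^\tau+t/(\delta R)$ of $o_j^\tau$, except with probability $2e^{-R\delta^2/240}+2e^{-t}$.

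Take $\delta=\zeta/6$ and $t=C_0L/12$. The error is then at most $(\zeta/2)(o_j^\tau+\kappa)$, so $|\hat f_j-f_j|\le\zeta$.

Each estimate fails with probability $N^{-\Omega(C_0)}$, and so does each condition $G_{ij}<H$. There are $\mathrm{poly}(C_0)N^{O(1)}$ such events. For large $C_0$, all of them hold with probability at least $1-N^{-4}$.

**Stability of the prices.** We claim that after $s$ phases there is a policy that is $2^{B-s}$-sorted for the current prices and whose exposure is $6s\gamma$-balanced for them. For $s=0$, any feasible policy will do.

Consider a phase with accuracy $\Delta$ and anchor $\bar p$. Let $\bar o$ be the exposure of the policy given by the induction hypothesis. It is $\beta$-balanced, where $\beta+6\gamma\le\varepsilon/4$. Let $p$ and $z$ be as in Lemma 3, and put $\tilde o_j=o_j^\tau(p)+\kappa$.

Take the smoothed policy at $p$, and condition each user on all her noises being at most $H$. The resulting policy is $\Delta/2$-sorted for $p$, because $\tau H=\Delta/2$. Its exposure $o$ differs from $o^\tau(p)$ by at most $nme^{-H}\le\kappa$ in each coordinate. Hence $\tilde o_j-2\kappa\le o_j\le\tilde o_j$, and
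$$
\tilde o_j\ge\tfrac12\ \Longrightarrow\ o_j\ge(1-\gamma/2)\,\tilde o_j\ge e^{-\gamma}\tilde o_j.\tag{4}
$$

Suppose that $z_j>0$. Then $p_j>0$ or $\bar p_j<0$. Let $b=c_j$ in the first case and $b=a_j$ otherwise. In both cases $b\ge1$, $\bar o_j\le e^\beta b$, and $\tilde o_j\ge e^{z_j-\gamma}b$ by Lemma 3. By (4),
$$
o_j\ge e^{z_j-\beta-2\gamma}\max\{\bar o_j,1\}.\tag{5}
$$

Suppose that $z_j<0$. Then $p_j<0$ or $\bar p_j>0$. Let $b=a_j$ in the first case and $b=c_j$ otherwise. Now $b\ge1$, $\bar o_j\ge e^{-\beta}b$, and $o_j\le e^{z_j+\gamma}b$. Thus
$$
\bar o_j\ge e^{-z_j-\beta-\gamma}o_j,\qquad \bar o_j\ge e^{-1/4}.\tag{6}
$$

Put $t_k=\beta+3\gamma+2k\Delta/\Lambda$ and $Z_k=\{j:z_j>t_k\}$. By (5) and Lemma 4,
$$
o(Z_k)\ge e^\gamma\,\bar o(Z_k)\ge e^\gamma\,o(Z_{k+1}).
$$
Total exposure is at most $nK\le N$. For $k=\lceil3L/\gamma\rceil$ we therefore have $o(Z_k)\le N^{-2}$. Every member of $Z_k$ has exposure at least $1$ by (5), so $Z_k$ is empty.

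Likewise, put $Z'_k=\{j:-z_j>t_k\}$. By (6), and by Lemma 4 with the policies exchanged,
$$
\bar o(Z'_k)\ge e^\gamma\,o(Z'_k)\ge e^\gamma\,\bar o(Z'_{k+1}).
$$
The second part of (6) then shows that $Z'_k$ is empty for the same $k$.

Since $k\le4L/\gamma$, we have $2k\Delta/\Lambda\le\gamma$. We conclude that
$$
\|z\|_\infty\le\beta+4\gamma .
$$
By Lemma 3, $\tilde o$ is $(\beta+5\gamma)$-balanced for $p$. Its upper bounds pass to $o$ directly. Its non-zero lower bounds are at least $e^{-1/4}$, so by (4) they pass to $o$ with a further factor $e^{-\gamma}$. Thus $o$ is $(\beta+6\gamma)$-balanced, which proves the claim.

**The final lists.** After $S$ phases, $o$ is $\varepsilon/4$-balanced. Let $o'$ be the exposure of the lists from step 3. Given the item randomness, $o'_j$ is a sum of independent $[0,1]$ variables with mean $\bar\Phi_j$.

Apply Lemma 2 and (3) with $\delta=\varepsilon/60$ and $t=10L$. With probability at least $1-N^{-4}$, every item satisfies
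$$
|o'_j-o_j|\le(\varepsilon/20)\,o_j+O(L/\varepsilon).
$$
For large $C$, the last term is at most $(\varepsilon/20)b$ for every non-zero bound $b$. Hence $o_j\le e^{\varepsilon/4}b$ implies $o'_j\le e^{\varepsilon/2}b$, and $o_j\ge e^{-\varepsilon/4}b$ implies $o'_j\ge e^{-\varepsilon/2}b$. So $o'$ is $\varepsilon/2$-balanced.

All noises are below $H$, so the lists are $\Delta$-sorted for the final $\Delta$. If user $i$ places $j$ ahead of $l$, then $p_j\le p_l+(r_{ij}-r_{il})+\Delta$. The scores are integers, so the choice of $\theta$ gives
$$
\lfloor p_j+\theta\rfloor\le\lfloor p_l+\theta\rfloor+r_{ij}-r_{il}.
$$
This is claim 1.

A rounded price is positive or negative only if the unrounded price was. Hence $o'$ remains $\varepsilon/2$-balanced, and undoing the widening gives claims 2 and 3.

Finally, let $o^*$ be the exposure of any policy satisfying the original bounds, and let $p$ denote the rounded prices. By claim 1, our lists maximise utility minus $\langle p,\text{exposure}\rangle$. Their utility therefore exceeds that of the policy by at least $\langle p,o'-o^*\rangle$. Each term of this inner product is non-negative by claim 3. This proves claim 4. ∎

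The Appendix proves the three lemmas.

## 4 Parallel Round Robin

### 4.1 Exact Quotas and Envy

Now let all items be allowed, and let each item appear in at most $Q$ lists. An item is *open after position $k$* if it occurs fewer than $Q$ times in the first $k$ positions of all lists.

In round robin, users take turns picking their best unlisted item whose quota is not exhausted. Its envy guarantee follows from one property:

> **(RR)** For all $i$ and $k$, user $i$ scores $\sigma_i(k)$ at least as highly as every item that is open after position $k$ and is not among her first $k$ items.

Theorem 1 meets its bounds only approximately, but it treats every user exactly. This suffices to obtain (RR) with an exact quota, even when $Q=1$.

**Theorem 5.** *Let $Q\ge(nK-K+1)/(m-K+1)$ be an integer, and take $\varepsilon=1$ in the definition of $N$. With probability at least $1-N^{-2}$, lists that respect the quota and satisfy (RR) can be computed in $O(KS^3L^5)$ rounds, each of $\mathrm{poly}(S)$ passes.*

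*Let $v_i$ be any non-negative, non-decreasing function of the scores of user $i$. For all users $i,i'$ and all position weights, these lists satisfy*
$$
\sum_{k=1}^Kw_k\,v_i(\sigma_i(k))\ \ge\sum_{k\ge2:\ \sigma_{i'}(k)\notin\sigma_i}w_k\,v_i(\sigma_{i'}(k)).\tag{7}
$$

**Proof.** We fill the positions in order. While position $k$ is being filled, a user is *pending* if she has only $k-1$ items. Let $q_j$ be the remaining quota of item $j$. We repeat the following step until no user is pending.

1. Apply Theorem 1 to the pending users and the items with $q_j\ge1$. Each user is allowed those items that are not yet in her list. Use list length $1$, $w_1=1$, $\varepsilon=1$, floors $0$, and caps $CLq_j$.
2. Each pending user proposes to the item returned for her. An item with $n_j$ proposals accepts any $\min\{n_j,q_j\}$ of them.

*The bounds are feasible.* Imagine assigning the pending users one at a time within the remaining quotas. If one were stuck, every item outside her list would be exhausted. The number of filled slots would then be at least
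$$
Q(m-k+1)+(k-1)\ge Q(m-K+1)+(K-1)\ge nK .
$$
This is impossible while her own slot is empty.

*Accepted users satisfy (RR).* The floors are zero, so claim 3 of Theorem 1 gives $p\ge0$. It also shows that an item with $p_j>0$ receives at least $CLq_j\ge q_j$ proposals. Such an item is exhausted in this step.

Suppose that $j$ accepts user $i$, and let $l$ be an item not in her list that is open after position $k$. Then $l$ was allowed for her, and $p_l=0$. By claim 1,
$$
r_{ij}\ge r_{ij}-p_j\ge r_{il}.
$$

*Each step makes progress.* Claim 2 gives $n_j\le eCLq_j$. At least a $1/(eCL)$ fraction of the pending users is therefore accepted, and $O(L^2)$ steps fill one position. This gives the round bound.

Each query excludes fewer than $K$ listed items, so a top-$K$ query implements it. A successful step fills at least one slot. A union bound over at most $nK\le N$ steps gives the stated probability.

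*Envy.* For $k\ge2$, the item $\sigma_{i'}(k)$ is open after position $k-1$. If it is not in $\sigma_i$, then (RR) gives
$$
w_k\,v_i(\sigma_{i'}(k))\le w_{k-1}\,v_i(\sigma_i(k-1)).
$$
Summing over $k$ proves (7). ∎

The guarantee (7) needs neither the position weights nor calibrated scores. It gives EF1 towards every user with a disjoint list, that is, towards all but at most $K(Q-1)$ other users. With equal weights, it also shows that each user has at least half her value for any other list minus its first item.

**Exposure.** With equal weights, let $\mu=nK/m$ be the mean number of appearances, and let $F(t)$ be the fraction of items appearing more than $t$ times. Since $\int_0^QF=\mu$, the Cauchy–Schwarz inequality bounds the Gini index:
$$
\frac{\sum_{j,l}|o_j-o_l|}{2m\|o\|_1}=\frac1\mu\int_0^QF(1-F)\,dt\le1-\frac\mu Q .
$$
For the smallest admissible $Q$, this is at most $(K-1)/m+m/(nK)$.

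**Shared items.** Sequential round robin also needs the exception for shared items in (7). Patro et al. [18] state EF1 without it, but the rule against repeated items can break EF1, as Payan and Zick [19] observed for reviewer assignment.

For example, take three users, six items $a,\dots,f$, $K=4$, and quota $2$. User 1 scores the items $13,12,11,10,1,0$. The orders of users 2 and 3 begin with $c,d,a,b$ and $c,d,e,f$. Round robin returns
$$
(a,b,e,f),\qquad(c,d,a,b),\qquad(c,d,e,f).
$$
User 1 values her list at $26$, and the second list without its best item at $33$.

### 4.2 EF1 with Near-Linear Work

In the standard allocation problem, each good goes to one agent, so nothing is shared. An allocation is EF1 if any envy disappears when one good is removed from the envied bundle.

**Corollary 6.** *Let $n$ agents have arbitrary non-negative additive valuations over $m\ge n$ goods. With high probability, an EF1 allocation whose bundle sizes differ by at most one can be computed in $nm\cdot\mathrm{polylog}(m)$ work and $(m/n)\cdot\mathrm{polylog}(m)$ depth.*

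**Proof.** Put $K=\lceil m/n\rceil$. Add fewer than $n$ worthless goods, ranked last by everyone, so that there are $nK$ goods. Sort each agent's goods and use their ranks as scores, with the best good highest. Then $B=O(\log m)$.

Apply Theorem 5 with $Q=1$. Inequality (7) gives EF1. At least $n$ goods are open after each position before the last, so one of them is an original good. By (RR), added goods occur only in the last position. This gives the claim on bundle sizes.

To bound the work, restrict each agent before each position to a shortlist of her $n$ best unallocated goods. Feasibility is preserved, because fewer than $n$ goods are taken while she is pending. Property (RR) is preserved, because she prefers all shortlisted goods to the other unallocated ones.

Drop the goods that lie in no shortlist. Each call then has at most $n^2$ allowed pairs and $n^2$ goods. Answering queries by scanning costs $n^2\,\mathrm{polylog}(m)$ work per position, with polylogarithmic depth.

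Between positions, delete the allocated goods from each shortlist. Refill it by scanning onward in the agent's sorted order, in blocks of doubling size. This has polylogarithmic depth, and costs $O(nK+m)$ work per agent over the whole run. Since $nK\le2m$, the bounds follow. ∎

## 5 Conclusion

Exposure constraints couple all users, but resolving this coupling does not require serving them in turn. For $B$-bit scores, a number of exact retrieval rounds polynomial in $B$, $\log nm$, and $1/\varepsilon$ enforces feasible, sufficiently large exposure bounds within a factor $e^\varepsilon$, at no cost relative to the constrained optimum. With a further factor of $K$ and logarithmic terms, the same procedure reproduces the guarantee of round robin exactly.

These results are theoretical. The polylogarithmic factors are large, and we have not evaluated the method empirically. Exact retrieval in high dimension may itself cost as much as a full scan. We leave open whether the factor $K$ in Theorem 5 can be removed, and whether full EF1 for overlapping lists is attainable at the same cost.

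## A Proofs for Theorem 1

### A.1 Proof of Lemma 2

Fix a user $i$ for whom $j$ is allowed, and a cutoff $k$. Let $\pi(u)$ be the probability that $j$ is in her top $k$ when its own noise equals $u$. The function $\pi$ is non-decreasing.

When the noise of $j$ is $u$, each other allowed item $l$ beats $j$ independently, with probability $\min\{1,b_le^{-u}\}$ for some $b_l>0$. Let $s\ge1$ be an integer, and take $s$ independent copies of the set of items that beat $j$ at noise $u+\ln s$. Their union contains each $l$ independently, with probability at most $\min\{1,b_le^{-u}\}$. It therefore has fewer than $k$ elements with probability at least $\pi(u)$. In that event so does every copy, and hence
$$
\pi(u)\le\pi(u+\ln s)^s.\tag{8}
$$

Let $\phi$ be the probability that $j$ is in the top $k$, given the item randomness. Then $\mathbb E\phi^s$ is the probability that this happens for each of $s$ independent user strings.

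Condition on those strings and on the randomness of item $j$. This fixes the noises $\xi^{(1)},\dots,\xi^{(s)}$ of $j$. The $h$-th event has conditional probability $\pi(\xi^{(h)})$. By (8), their intersection has probability at most
$$
\min_h\pi(\xi^{(h)})\le\prod_h\pi(\xi^{(h)})^{1/s}\le\prod_h\pi\big(G^{(h)}\ln2+\ln(2s)\big),
$$
where we also used $F_j<\ln2$.

The prefix lengths $G^{(h)}$ are independent, and each $G^{(h)}\ln2$ is stochastically dominated by $\xi\sim\mathrm{Exp}(1)$. A change of variables gives $\mathbb E\pi(\xi+t)\le e^t\,\mathbb E\pi(\xi)$ for $t\ge0$. Since $\mathbb E\pi(\xi)=\mathbb E\phi$, we obtain
$$
(\mathbb E\phi^s)^{1/s}\le2s\,\mathbb E\phi .
$$

Let $\Phi$ be the conditional expected exposure of $j$ in one draw, and let $\mu=\mathbb E\Phi=o_j^\tau(p)$. The case $\mu=0$ is trivial. By (1) and Minkowski's inequality,
$$
\mathbb E\Phi^s\le(2s\mu)^s\le s!\,(2e\mu)^s .
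$$
For $|\lambda|\le1/(4e)$, it follows that
$$
\mathbb Ee^{\lambda\Phi/\mu}\le1+\lambda+\sum_{s\ge2}(2e|\lambda|)^s\le e^{\lambda+60\lambda^2}.
$$
The exponential Markov inequality for $R$ independent draws, with $\lambda=\pm\delta/120$, proves the lemma. ∎

### A.2 Proof of Lemma 3

The function $f_j$ is unchanged when all prices are shifted equally. It is non-decreasing in $p_l$ for $l\ne j$. Moreover, for $t\ge0$ and the $j$-th unit vector $e_j$,
$$
-t/\tau\le f_j(p+te_j)-f_j(p)\le0.\tag{9}
$$
To see this, fix the other noises of a user. Item $j$ is in her top $k$ when its noise exceeds a threshold $u$. Raising $p_j$ by $t$ raises this threshold by $t/\tau$, and
$$
\Pr[\xi>u+t/\tau]\ge e^{-t/\tau}\Pr[\xi>u].
$$
Summing as in (1) and adding $\kappa$ proves (9).

If $\|p-p'\|_\infty=t$, these properties give
$$
f_j(p')\ge f_j(p-t\mathbf 1+2te_j)\ge f_j(p)-2t/\tau .
$$
Thus $f_j$ is $1/\eta$-Lipschitz in the maximum norm.

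Define
$$
g_j(p)=p_j+\eta\big(f_j(p)-(p_j-\bar p_j)/\Lambda\big).
$$
Since $\eta/\tau+\rho\le1$, the map $g$ is non-decreasing in every coordinate. It also satisfies $g(p+t\mathbf 1)=g(p)+(1-\rho)t\mathbf 1$. It is therefore a $(1-\rho)$-contraction in the maximum norm.

With exact estimates, update (2) applies a $1$-Lipschitz function to each $g_j$, so it is also such a contraction. Estimation errors change its output by at most $\eta\zeta$.

Let $d_h$ be the maximum norm of the $h$-th step. Then
$$
d_{h+1}\le(1-\rho)d_h+2\eta\zeta .
$$
The first step changes coordinate $j$ by at most $\eta|\hat f_j-\ln b|$ for one of its non-zero bounds $b$. When $a_j=0$, this uses $\bar p_j\ge0$. Since $\ln\kappa\le\hat f_j\le\ln(n+\kappa)$, we have $d_1=O(\eta L)$. For large $C_0$,
$$
d_T\le(1-\rho)^{T-1}d_1+2\eta\zeta/\rho\le\eta\gamma/4 .
$$

Let the last step go from $p'$ to $p$, using the values $\hat y_j$. Put $y_j^*=\hat y_j+(p'_j-p_j)/\eta$. Then (2) reads
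$$
p_j=\operatorname{median}\{\,p_j+\eta(y_j^*-\ln c_j),\ 0,\ p_j+\eta(y_j^*-\ln a_j)\,\}.
$$
The median lies between its first and third entries, so $\ln a_j\le y_j^*\le\ln c_j$. If $p_j>0$, the median is the first entry, and $y_j^*=\ln c_j$. If $p_j<0$, it is the third entry, so $a_j>0$ and $y_j^*=\ln a_j$. Thus $(e^{y_j^*})_j$ is $0$-balanced for $p$.

Finally,
$$
|f_j(p)-z_j-y_j^*|\le\zeta+\frac{d_T}{\eta}+\frac{d_T}{\Lambda}+\frac{d_T}{\eta}\le\gamma ,
$$
which proves the lemma. ∎

### A.3 Proof of Lemma 4

Write $\delta_j=p_j-\bar p_j$, and let
$$
X=\{j:\delta_j>t+2\Delta\}\subseteq Y=\{j:\delta_j>t\}.
$$
Fix a user, one of her lists from each policy, and a cutoff $k$. Let $A$ and $\bar A$ be the two top-$k$ sets.

Suppose that $|A\cap X|>|\bar A\cap Y|$. Then $|A\cap X|>|\bar A\cap X|$, so there is an item $j\in(A\setminus\bar A)\cap X$. Also $|\bar A\setminus Y|>|A\setminus Y|$, so there is an item $l\in(\bar A\setminus A)\setminus Y$.

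Sortedness gives
$$
r_{ij}-p_j\ge r_{il}-p_l-\Delta,\qquad r_{il}-\bar p_l\ge r_{ij}-\bar p_j-\Delta .
$$
Adding these yields $\delta_j\le\delta_l+2\Delta\le t+2\Delta$, contradicting $j\in X$.

Hence $|A\cap X|\le|\bar A\cap Y|$. Taking expectations and summing as in (1) proves the lemma. ∎
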